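# A Root-Continuity Approach to the Karimi–Kammer Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the stability theorem behind the data-driven design method of Karimi and Kammer. The discrete-time plant and controllers are proper, the initial controller is asymptotically stabilizing, and the two controller denominators have determinants of equal degree. Their linear matrix inequality, imposed at all but finitely many frequencies, is shown to place every closed-loop pole in the open unit disc or at an excluded frequency. This gives the Nyquist conditions in which the original theorem measures stability. The proof consists of expanding a square and using the continuity of polynomial roots. A pole can remain at an excluded frequency, but not under the $H_2$ or $H_\infty$ constraints of the method. Continuous-time systems are covered when the ratio of the two denominators is proper.

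## 1 Introduction

Fixed-structure controllers can be computed from frequency-response data by replacing the performance constraints with linear matrix inequalities (LMIs) around an initial controller. A bounded frequency response does not imply stability, so such methods need a separate stability argument.

This kind of linearization is used for linearly parameterized controllers in Saeki et al. (2010), and for PID control of stable plants in Boyd et al. (2016). Fully parameterized controllers are treated in Karimi and Kammer (2017), whose Theorem 2 is the subject of this paper. Its proof combines the generalized Nyquist criterion, the winding numbers of the eigenvalues of a non-Hermitian matrix, a count of unstable controller poles, and a comparison of phases along detours around boundary poles. The method is extended to generalized plants in Schuchert et al. (2024).

Another direction relies on positivity along the entire stability boundary. Polynomials and polynomial matrices are compared with a stable central one through strict positive realness in Henrion et al. (2003a,b). Coprime factorizations and the stability theorem for integral quadratic constraints are used in Spin et al. (2026). In the theorem considered here, the inequality is not imposed at boundary poles such as integrators.

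In this paper, the theorem is derived from one scalar inequality,
$$|\varphi_t|\ge(1-t)^n|\varphi_0|\quad\text{on the unit circle},$$
where $n$ is the number of outputs and $\varphi_t$ is the closed-loop characteristic polynomial along the segment from the initial to the final controller. Both sides are continuous, so the inequality extends to the excluded frequencies and no phases have to be compared there. Eigenvalue loci, coprime factorizations and the Nyquist stability theorem are not needed either.

Deforming a stable system while keeping its roots off the boundary is the classical zero-exclusion idea (Barmish, 1994), which also underlies Megretski and Rantzer (1997). Its connection with positive realness appears in Anderson et al. (1990). No priority is claimed for this idea, and the proofs in Saeki et al. (2010) and Schuchert et al. (2024) were not available for comparison. The contribution is the inequality above and the proof that results from it.

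One point about the statement needs care. The original paper measures stability by a Nyquist test with detours, and the theorem is proved here in that sense for an asymptotically stabilizing initial controller. If the conclusion is read as asymptotic stability, the statement is false in general (Section 4.1). The exact missing condition is given in Corollary 1.

## 2 Preliminaries

The plant is a proper rational $n\times m$ matrix with a minimal realization $G(z)=C(zI-A)^{-1}B+D$ of order $\nu$, and $a(z)=\det(zI-A)$. The realization serves only in the analysis. A controller is a proper matrix $K=XY^{-1}$, where $X$ and $Y$ are polynomial matrices and $\det Y\not\equiv0$. As in Karimi and Kammer (2017), its poles are identified with the roots of $\det Y$. Roots are always counted with multiplicity.

Let $P=Y+GX$ and $\delta=\deg\det Y$. The closed-loop poles are the roots of the characteristic polynomial
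$$\varphi=\det\begin{bmatrix}zI-A&-BX\\ C&Y+DX\end{bmatrix}=a\det P=a\,\det Y\,\det(I+GK),\tag{1}$$
where the second equality is the Schur complement formula. Since $GK$ is proper,
$$\deg\varphi\le\nu+\delta,\tag{2}$$
with equality exactly when the loop is *well-posed*, that is, when $I+GK$ is invertible at infinity.

The controller is *asymptotically stabilizing* if $\varphi$ has $\nu+\delta$ roots in $|z|<1$. Stable common factors of $X$ and $Y$ are thus allowed. The symbols $P_c$ and $\varphi_c$ refer to an initial controller $K_c=X_cY_c^{-1}$.

Frequencies are identified with points of the unit circle. Let $Z$ be a finite subset of the circle that contains the poles of $G$ on it, and let $\Omega$ be the rest of the circle. In Karimi and Kammer (2017), $Z=B_g\cup B_y$ consists of the boundary poles of the plant and the fixed boundary poles of the controller.

**Definition 1.** Let $N_G$ and $N_K$ be the numbers of roots of $a$ and $\det Y$ in $|z|>1$. Traverse the unit circle counterclockwise, with small outward detours around $Z$. The controller *passes the Nyquist test* if, along this contour, $\det(I+GK)$ avoids the origin and encircles it $N_G+N_K$ times counterclockwise.

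For Hermitian matrices, we use the fact that $M\ge N\ge0$ implies $\det M\ge\det N$ (Horn and Johnson, 2013, Section 7.7).

## 3 Stability Analysis

### 3.1 Discrete-time systems

The continuity of roots is recalled first.

**Theorem 1 (continuity of roots).** *Let $f_t(z)$ be a polynomial in $t$ whose coefficients are entire functions of $z$, and let $R$ be an open disc or half-disc. If $f_\tau$ has no zero on the boundary of $R$, then $f_t$ and $f_\tau$ have the same number of zeros in $R$ for all $t$ close to $\tau$.*

This is Rouché's theorem (Ahlfors, 1979), since $|f_t-f_\tau|<|f_\tau|$ on the boundary for such $t$.

**Theorem 2.** *Let $G$, $K=XY^{-1}$ and $K_c=X_cY_c^{-1}$ be proper. Assume that $K_c$ is asymptotically stabilizing, that $\deg\det Y=\deg\det Y_c$, and that*
$$P^*P_c+P_c^*P>0\quad\text{on }\Omega.\tag{3}$$
*Then:*

1. *The loop with $K$ is well-posed, and each of its poles lies in $|z|<1$ or in $Z$.*
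2. *If $\det Y\neq0$ on $\Omega$, then $K$ passes the Nyquist test.*

*Remark:* Statement 2 is Theorem 2 of Karimi and Kammer (2017). That theorem also assumes $\det Y_c\ne0$ on $\Omega$ and $\det Y=\det Y_c=0$ on $B_y$. Under its assumptions, the contour of Definition 1 is the original one. The two extra assumptions are not used below.

**Proof:** For $0\le t\le1$, let $P_t=(1-t)P_c+tP$ and $\varphi_t=a\det P_t$. The block determinant in (1), formed with $(1-t)X_c+tX$ and $(1-t)Y_c+tY$, shows that $\varphi_t$ is a polynomial in $t$ and $z$. By (3), on $\Omega$,
$$P_t^*P_t=(1-t)^2P_c^*P_c+t(1-t)(P^*P_c+P_c^*P)+t^2P^*P\ \ge\ (1-t)^2P_c^*P_c .$$
Taking determinants and square roots, and multiplying by $|a|$, gives
$$|\varphi_t|\ge(1-t)^n|\varphi_c|.\tag{4}$$
By continuity, (4) holds on the whole unit circle, so $\varphi_t$ has no root there for $t<1$. By Theorem 1, its number of roots in $|z|<1$ is constant on $0\le t<1$. This number is $\nu+\delta$, because $\varphi_0=\varphi_c$.

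At $t=1$, the polynomial $\varphi$ has no root in $\Omega$, since $Px=0$ with $x\neq0$ would contradict (3). Choose $r>1$ such that $\varphi$ has no root in $1<|z|\le r$. Theorem 1, applied to $|z|<r$ at $\tau=1$, shows that $\varphi$ has at least $\nu+\delta$ roots in $|z|\le1$. By (2), these are all its roots and the loop is well-posed. This proves Statement 1.

Finally, $\det(I+GK)=\varphi/(a\det Y)$. The contour meets no root of the numerator or the denominator. It encloses $\nu+\delta$ roots of the former and $\nu+\delta-N_G-N_K$ roots of the latter. Statement 2 follows from the argument principle. ∎

### 3.2 Poles on the stability boundary

The proof of the original theorem is now complete. The Nyquist test does not detect closed-loop poles in $Z$, but the same technique settles these too.

**Corollary 1.** *Under the assumptions of Theorem 2, $K$ is asymptotically stabilizing if and only if the rational function $\det P/\det P_c$ has no zero in $Z$. This holds if $Z$ is empty, and also if*
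$$P^*P_c+P_c^*P-P_c^*P_c>0\quad\text{on }\Omega.\tag{5}$$

**Proof:** We have $\det P/\det P_c=\varphi/\varphi_c$, and $\varphi_c$ has no root on the circle. The equivalence therefore follows from Statement 1. Under (5),
$$4P^*P-P_c^*P_c=(2P-P_c)^*(2P-P_c)+2\,(P^*P_c+P_c^*P-P_c^*P_c)\ge0$$
on $\Omega$. Taking determinants as before gives
$$|\varphi|\ge2^{-n}|\varphi_c|\tag{6}$$
on $\Omega$, and by continuity on $Z$. ∎

**Remark 1:** The original proof takes the phase changes of $\det P$ and $\det P_c$ along each shrinking detour to be equal. This is precisely the condition of Corollary 1. Section 4.1 shows that it does not follow from the stated assumptions.

**Remark 2:** The matrix in (5) is a diagonal block of the $H_\infty$ and $H_2$ sensitivity constraints of Karimi and Kammer (2017, Eqs. (15) and (19)), and (5) implies (3). Suppose that one of these constraints is imposed on all of $\Omega$, with proper controllers and a fixed $\deg\det Y$. Then every iteration preserves asymptotic stability, without any additional constraint on $\det Y$.

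### 3.3 Continuous-time systems

Now $Z$ is a finite subset of the imaginary axis containing the poles of $G$ on it, and $\Omega$ is the rest of the axis. The plant is either proper and rational, or strictly proper and rational with input and output delays. In the second case, $B$ and $C$ in (1) are multiplied by diagonal delay matrices, and $\varphi$ is entire.

Limits at infinity are taken in $\operatorname{Re}s\ge0$. A controller is asymptotically stabilizing if the loop is well-posed and $\varphi$ has no zero in $\operatorname{Re}s\ge0$.

**Theorem 3.** *For such a plant, let $K$, $K_c$ and $YY_c^{-1}$ be proper, let $K_c$ be asymptotically stabilizing, and let (3) hold. Then every zero of $\varphi$ in $\operatorname{Re}s\ge0$ lies in $Z$. If (5) holds, then $K$ is asymptotically stabilizing.*

*Remark:* The ratio $YY_c^{-1}$ is proper when $Y$ and $Y_c$ are monic of equal degree, up to a common right factor. This covers the continuous-time designs in Karimi and Kammer (2017). Equal degrees of the determinants alone do not suffice (Section 4.2).

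**Proof:** As in Section 3.1, (4) holds on the whole axis and $\varphi$ has no zero in $\Omega$. The matrix
$$PP_c^{-1}=(I+GK)\,YY_c^{-1}\,(I+GK_c)^{-1}\tag{7}$$
has a finite limit $L$ at infinity. Hence $\varphi_t/\varphi_c\to\det((1-t)I+tL)$ uniformly in $t\in[0,1]$. By (4), this limit has modulus at least $(1-t)^n$.

Fix $\tau<1$. For $0\le t\le\tau$, it follows that $\varphi_t$ has no zero on the boundary of any sufficiently large half-disc $\{|s|<r,\ \operatorname{Re}s>0\}$. By Theorem 1, $\varphi_\tau$ has no zero in $\operatorname{Re}s>0$, since $\varphi_0$ has none. The same holds for $\varphi=\varphi_1$: by Theorem 1 on a small disc, such a zero would persist for $t$ slightly below 1.

Under (5), inequality (6) holds on the whole axis. It excludes zeros in $Z$ and gives $\det L\ne0$, so the loop is well-posed by (7). ∎

## 4 Examples

### 4.1 An integrating plant

Let $G=1/(z-1)$, $Z=\{1\}$, $Y=Y_c=1$, $X=k$ and $X_c=k_c$, with real gains $k$ and $k_c$. All the original conditions on $Y$ and $Y_c$ hold, and $\varphi=z-1+k$. Since $\operatorname{Re}G=-1/2$ on $\Omega$,
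$$P^*P_c+P_c^*P=2-k-k_c+2kk_c|G|^2.$$

For $(k_c,k)=(1,0)$, this equals $1$ and $\varphi_c=z$, but $\varphi=z-1$. The conclusion of Theorem 2 therefore cannot be strengthened to asymptotic stability.

For $(k_c,k)=(0,-1)$, it equals $3$ and $K_c$ passes the Nyquist test, but $\varphi=z-2$. The assumption on $K_c$ therefore cannot be weakened to passing that test.

### 4.2 The degree condition in continuous time

Let $G=0$, $X_c=0$, $X=I$, $Y_c=\operatorname{diag}(1,s+1)$ and $Y=\operatorname{diag}(1-s,1)$. Both determinants have degree one, and $P^*P_c+P_c^*P=2I$ on the imaginary axis. However, $\varphi_c=s+1$ while $\varphi=1-s$. Here $YY_c^{-1}$ is not proper.

### 4.3 Comparison with positive realness

Condition (3) says that $PP_c^{-1}$ has a positive definite Hermitian part on $\Omega$. This matrix need not be positive real, even when $Z$ is empty. Take $Y=Y_c=I$ and
$$G=\begin{bmatrix}\frac1{z-2}&0\\0&0\end{bmatrix},\quad X_c=\begin{bmatrix}2&0\\0&0\end{bmatrix},\quad X=\begin{bmatrix}2&1\\0&0\end{bmatrix},\quad\text{so that}\quad PP_c^{-1}=\begin{bmatrix}1&\frac1{z-2}\\0&1\end{bmatrix}.$$
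Then $\varphi_c=z$, and (3) holds on the whole circle because $|z-2|\ge1$ there. Theorem 2 applies, although $PP_c^{-1}$ is unstable and the usual positive-real argument cannot be applied to it.

## 5 Conclusions

The LMI of Karimi and Kammer bounds the characteristic polynomial from below on the stability boundary, along the segment between the two controllers. For proper discrete-time systems with an asymptotically stabilizing initial controller and denominator determinants of equal degree, this bound and the continuity of roots give their theorem in the Nyquist sense. Asymptotic stability can fail only at an excluded frequency, and the $H_2$ and $H_\infty$ constraints prevent this. The same bound applies in continuous time when $YY_c^{-1}$ is proper.
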